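# How to Learn a Huffman Code with Minimax Expected Excess Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary prefix code for an $m$-letter alphabet is to be chosen after seeing $n$ letters drawn from an unknown distribution. The cost of a rule is the worst-case expected number of bits per letter that it loses against the Huffman code of that distribution. With fractional codeword lengths this is the Kullback-Leibler problem, whose minimax value has order $m/n$. We solve the problem with integer lengths when $m$ and $n/m$ are large. First, we show that Huffman's algorithm, applied to the add-one rule or any other bounded additive smoothing, costs asymptotically at least $0.3209\sqrt{m/n}$. Second, we prove the asymptotic lower bound $\Psi(m)\sqrt{m/n}$ for all rules. Here $\Psi$ is given by a variational formula, lies between $0.1674$ and $0.1700$, and is a nonconstant periodic function of $\log_2 m$. Third, we attain this bound with a rule that ranks the letters on one part of the sample and chooses the shape of the code tree on another.

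## 1 Introduction

The Kullback-Leibler divergence between a distribution and a guess for it is commonly interpreted as the number of bits wasted by a code built for the guess. Braess, Forster, Sauer and Simon [1] motivate their study of the minimax expected divergence in this way. They refer to Huffman's algorithm [7] for the design of the code, and they identify code length with entropy up to rounding. We ask what happens when the rounding is kept. How closely can a prefix code learned from $n$ letters approach the Huffman code of the source? And is it optimal to guess the distribution first and then run Huffman's algorithm?

Without rounding the problem is well understood. The worst-case expected divergence of the add-one rule is exactly $\ln(1+(m-1)/(n+1))$ [1]. For fixed $m$, Krichevskiy [9] obtained the asymptotic value $0.50922\cdots(m-1)/n$ for the best add-$\beta$ rule. Braess and Sauer [2] reached the optimum $(m-1)/(2n)$ by letting $\beta$ depend on the count. These results determine the excess length of an actual prefix code only to within one bit, an error that does not shrink with $n$.

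The problem with rounding has been treated in the Bayesian setting. Gilbert [6] proposed Huffman coding with smoothed frequencies, and Cover [4] proved that this scheme is Bayes and admissible. Worst-case results exist for adaptive prefix coding of individual sequences, where a deterministic coder can lose almost one bit per letter [5]. Rounding is also known to cause oscillations in the redundancy of Huffman block codes for a known source [12]. We know of no earlier sharp asymptotics for the minimax excess $R_{m,n}$ of a learned code.

Our results hold when $m$ and $n/m$ tend to infinity, at arbitrary relative speeds:

1. We have
$$R_{m,n}=(\Psi(m)+o(1))\sqrt{m/n},$$
where $\Psi$ is the continuous function defined in (5), which satisfies $\Psi(2m)=\Psi(m)$. Its maximum is $\kappa=0.16997\cdots$, attained exactly at the points $2^j/3$. Its minimum exceeds $0.985\kappa$. In particular, $R_{m,n}\sqrt{n/m}$ has no limit.
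2. Huffman coding with any of the smoothing rules above misses this value by a factor of at least $1.88$. It therefore needs more than $3.5$ times as many letters as an optimal rule for the same guarantee.

The constant $\kappa$ and the function $\rho$ used below are familiar from minimax-regret choice between two alternatives; see [13]. Choosing the short codewords is related to selecting the best fraction of many noisy units, for which Coey and Hung [3] give an empirical Bayes analysis. The second result is an instance of the optimizer's curse [11]: when two tree shapes are compared on the data that were used to place the letters, the shape with more freedom looks better than it is.

*Structure of the paper:* Section 2 fixes the notation and introduces $\Psi$. Section 3 treats Huffman coding with smoothed frequencies. Section 4 proves the lower bound for all rules, and section 5 presents a rule that attains it.

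*A convention on limits:* All asymptotic statements refer to $m\to\infty$ and $n/m\to\infty$, and are uniform in the source. An auxiliary $\varepsilon>0$ is held fixed during this limit and sent to $0$ afterwards. The symbols $O_P$ and $o_P$ denote orders in probability.

## 2 Notations and the Function $\Psi$

By Kraft's inequality, we may identify a *code* with a vector $\ell\in\mathbb Z^m$ whose *Kraft sum* $\sum_i2^{-\ell_i}$ is at most $1$. The code is *complete* if this sum equals $1$; its lengths are then smaller than $m$. For nonnegative weights $x\in\mathbb R^m$ we write $x(S)=\sum_{i\in S}x_i$ and define the *excess*
$$r(x,\ell)=\langle x,\ell\rangle-\min_{\ell'}\langle x,\ell'\rangle .$$
A minimizing code is called a Huffman code for $x$.

A *rule* maps a word of length $n$ to a code $\hat\ell$, possibly at random. Its *cost* is $\sup_x\mathbb E\,r(x,\hat\ell)$, where $x$ ranges over all distributions and the letters of the word are drawn independently from $x$. We denote the infimum of all costs by $R_{m,n}$, and the number of occurrences of letter $i$ by $k_i$.

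We use two standard facts about the counts. First, the distribution function of a standardized binomial or Poisson variable converges uniformly to the normal distribution function $\Phi$ when the variance tends to infinity. Second, multinomial counts are negatively associated [8]. Hence
$$\operatorname{Var}\sum_i f_i(k_i)\le\sum_i\operatorname{Var}f_i(k_i)\tag{1}$$
if the $f_i$ are all nondecreasing or all nonincreasing.

*Removing the Kraft constraint:* Let $\lambda>0$, $t_s=\lambda2^{-s}$ and $f_i(s)=x_is+t_s$. If $\ell^\circ$ is complete, then every code $\ell$ satisfies
$$r(x,\ell)\ge\langle x,\ell-\ell^\circ\rangle\ge\sum_i\bigl(f_i(\ell_i)-f_i(\ell_i^\circ)\bigr),\qquad f_i(s)-f_i(s-1)=x_i-t_s .\tag{2}$$
Thus a letter of weight $t_j$ is indifferent between the lengths $j-1$ and $j$.

*The price of one threshold:* Define
$$\rho(\tau)=\max_{d\ge0}d\,\Phi(\tau-d)=\max_{\alpha\in\mathbb R}(\tau+\alpha)\Phi(-\alpha),\qquad\kappa=\rho(0)=0.16997\cdots .$$
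The maximizer $d(\tau)>0$ is unique by strict log-concavity. The second expression shows that $\rho$ is convex, increasing and $1$-Lipschitz, with derivative $\rho'(\tau)=\Phi(\tau-d(\tau))$. Moreover $\rho(-\infty)=0$ and $\rho(\infty)=\infty$. For $a,b\ge0$ put
$$G(a,b)=\inf_{\tau\in\mathbb R}\bigl(a\rho(\tau)+b\rho(-\tau)\bigr).\tag{3}$$
This will be the worst-case loss in separating $a$ heavier letters from $b$ lighter ones under unit noise. The function $G$ is symmetric, concave, nondecreasing and homogeneous of degree one. It vanishes if $ab=0$, and $G(1,\delta)\to0$ as $\delta\to0$.

**Lemma 1.**

*(a) $G(a,b)\le\kappa(a+b)$, with equality if and only if $a=b$.*

*(b) $G(a,b)\le0.98\,\kappa\sqrt{(a+b)(a+2b)}$.*

*(c) For each $\varepsilon>0$ there is an $M$ such that restricting (3) to $|\tau|\le M$ increases the infimum by at most $\varepsilon(a+b)$.*

*Proof.* The convex function in (3) has value $\kappa(a+b)$ and derivative $(a-b)\rho'(0)$ at $\tau=0$. This gives (a).

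For (b), let $a+b=1$. If $b\ge0.05$, use (a) and $0.98\sqrt{1.05}>1$. If $b<0.05$, take $\tau=-1$. Since $\Phi(-1-d)\le e^{-1/2}\Phi(-d)$ for $d\ge0$, and $\kappa>0.16$, we get
$$G(a,b)\le e^{-1/2}\kappa+0.05(1+\kappa)<0.98\kappa .$$

For (c), choose $M>0$ with $\rho(-M)\le\varepsilon$ and move $\tau$ to the nearest point of $[-M,M]$. □

*Profiles:* A *profile of size* $\mu>0$ is a finitely supported family $(a_j,b_j)_{j\in\mathbb Z}$ of nonnegative reals such that
$$\sum_j(a_j+b_j)\le\mu,\qquad K:=\sum_j2^{-j}(2a_j+b_j)\le1 .\tag{4}$$
It describes $a_j$ letters of length $j-1$ and $b_j$ letters of length $j$, all with probability close to a threshold $t_j$. We set
$$B=\sum_j2^{-j}b_j,\qquad\lambda=\frac2{1+B},\qquad t_j=\lambda2^{-j},$$
so that $\sum_jt_j(a_j+b_j)=\lambda(K+B)/2\le1$. The *value* of the profile and the function $\Psi$ are
$$V=\sum_j\sqrt{t_j}\,G(a_j,b_j),\qquad\Psi(\mu)=\frac1{\sqrt\mu}\,\sup V,\tag{5}$$
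where the supremum is over all profiles of size $\mu$.

It suffices to consider profiles with two nonzero levels $j$. Indeed, for fixed ratios $a_j:b_j$, the function $V^2$ is convex in the totals $a_j+b_j$, and (4) imposes only two linear constraints on them.

Put $c_0=2^{5/4}/(1+\sqrt2)=0.98517\cdots$. For $p\in\{q,2q\}$ we have $\sqrt p=(p+\sqrt2q)/((1+\sqrt2)\sqrt q)$. Hence, if $\mu$ such numbers sum to $1$ (real multiplicities are allowed), then
$$\sum\sqrt p=\frac{1+\sqrt2\,q\mu}{(1+\sqrt2)\sqrt q}\ge c_0\sqrt\mu .\tag{6}$$

**Lemma 2.** *The function $\Psi$ is continuous and satisfies $\Psi(2\mu)=\Psi(\mu)$ and $c_0\kappa\le\Psi(\mu)\le\kappa$. We have $\Psi(\mu)=\kappa$ if and only if $3\mu$ is an integer power of $2$.*

*Proof.* Doubling all entries of a profile and moving them from level $j$ to level $j+1$ preserves $K$ and $B$ and multiplies $V$ by $\sqrt2$. This operation is invertible, so $\Psi(2\mu)=\Psi(\mu)$. Multiplying all entries by $s<1$ shows that $W(\mu)=\sqrt\mu\,\Psi(\mu)$ satisfies $sW(\mu)\le W(s\mu)\le W(\mu)$. Thus $\Psi$ is continuous.

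For the lower bound, choose $j$ such that $q=\frac32\,2^{-j-1}$ satisfies $q\le1/\mu\le2q$. Take $N_j,N_{j+1}\ge0$ with sum $\mu$ and $2qN_j+qN_{j+1}=1$, and split each equally between $a$ and $b$. Then $K=1$, $B=1/3$ and $\lambda=3/2$. By (6), $V\ge c_0\kappa\sqrt\mu$. If $3\mu$ is a power of $2$, only one level is used and $V=\kappa\sqrt\mu$.

For an arbitrary profile put $\pi_j=(a_j+b_j)/\mu$, $u_j=\sqrt{\mu t_j}$ and $\theta_j=b_j/(a_j+b_j)$. Then
$$\kappa-\frac V{\sqrt\mu}=\frac\kappa2\Bigl[\Bigl(1-\sum\pi_j\Bigr)+\Bigl(1-\sum\pi_ju_j^2\Bigr)+\sum\pi_j(1-u_j)^2\Bigr]+\sum\pi_ju_j\bigl(\kappa-G(1-\theta_j,\theta_j)\bigr).$$
All four terms are nonnegative, so $\Psi\le\kappa$.

Suppose that the left side tends to $0$ along a sequence of profiles of size $\mu$. Exactly one level $j_0$ has $u_{j_0}\in[2^{-1/4},2^{1/4})$. All others satisfy $(1-u_j)^2\ge c(1+u_j^2)$ for an absolute constant $c>0$. Consequently
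$$\sum_{j\ne j_0}\pi_j(1+u_j^2)\to0,\qquad\pi_{j_0}\to1,\qquad u_{j_0}\to1 .$$
Lemma 1(a) and concavity give $\theta_{j_0}\to1/2$. Therefore $\lambda B=\sum\pi_ju_j^2\theta_j\to1/2$, and $\lambda=2-\lambda B\to3/2$. Now $u_{j_0}\to1$ means $2^{j_0}\to3\mu/2$, so $3\mu$ is a power of $2$. □

## 3 The Cost of Huffman Coding With Smoothed Frequencies

A *plug-in rule* outputs a Huffman code for the weights $k_i+\beta_i(k)$, where $0\le\beta_i(k)\le\beta$ for a constant $\beta$. Ties may be broken in any way. This covers the raw frequencies, every add-$\beta$ rule, and the rule of [2].

**Theorem 1.** *The cost of every plug-in rule is at least*
$$\Bigl(\frac{c_0}{\sqrt{3\pi}}-o(1)\Bigr)\sqrt{\frac mn},\qquad\frac{c_0}{\sqrt{3\pi}}=0.3209\cdots .$$

*Proof.* The source will have one letter of probability slightly above $1/3$. We show that this letter needs a one-bit codeword and is very unlikely to receive one.

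Take a complete code $(c_1,\dots,c_{m-1})$ whose lengths differ by at most one, and put $q_i=2^{-c_i}$. Let
$$\sigma=\frac1{\sqrt{2\pi}}\sum_{i<m}\sqrt{\frac{3q_i}{2n}},\qquad\gamma=(1-\varepsilon)\sigma,\qquad p=\bigl(q_1,\dots,q_{m-1},\tfrac12+\gamma\bigr).$$
Note that $\sigma$ has order $\sqrt{m/n}$. The source is $x=p/(\frac32+\gamma)$.

Apply (2) to $p$ with $\lambda=2$ and $\ell^\circ=(c_1+1,\dots,c_{m-1}+1,1)$. For $i<m$ the function $f_i$ is minimal at $\ell_i^\circ$, and $f_m(s)\ge f_m(1)+\gamma$ for $s\ge2$. Hence
$$\ell_m\ge2\quad\Longrightarrow\quad r(x,\ell)\ge\frac{\gamma}{3/2+\gamma}.\tag{7}$$

Put $n'=n/(\frac32+\gamma)$ and $v_i=(k_i+\beta_i(k))/n'$. The rule minimizes $\langle v,\ell\rangle$. The quantity
$$\chi^2=\sum_{i<m}\frac{(v_i-q_i)^2}{q_i}$$
has mean $O(m/n)$. In particular $\bar v=\sum_{i<m}v_i$ tends to $1$ in probability. If $\ell_m=1$, the other lengths have Kraft sum at most $1/2$. Gibbs' inequality and $\ln s\le s-1$ then give
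$$\langle v,\ell-\ell^\circ\rangle\ge-\sum_{i<m}v_i\log_2\frac{v_i}{\bar vq_i}\ge-\frac{\chi^2}{\bar v\ln2}=-o_P(\sigma).\tag{8}$$

We now construct a code that does better on the sample. Let $U_0=\{i<m:k_i>n'q_i\}$. Normal approximation, uniform integrability and (1) yield
$$q(U_0)=\tfrac12+o_P(1),\qquad\sum_{i\in U_0}(v_i-q_i)\ge\frac1{n'}\sum_{i<m}(k_i-n'q_i)_+=\sigma+o_P(\sigma).$$

We can change $U_0$ in $o_P(m)$ letters to obtain a set $U$ with $q(U)=1/2$ exactly. To do so, first delete at most one letter, so that $q(U_0)$ becomes a multiple of $\max_iq_i$. The set and its complement then split into blocks of this weight, with one or two letters each, and we move whole blocks. By Cauchy-Schwarz, the sum of the $v_i-q_i$ changes by at most $\chi\sqrt{q(U\triangle U_0)}=o_P(\sigma)$.

Obtain $\ell'$ from $\ell^\circ$ by shortening the codewords in $U$ by one bit and lengthening that of letter $m$ by one bit. The Kraft sum of $\ell'$ is $\frac34+\frac14=1$. Since $v_m=\frac12+\gamma+O_P(n^{-1/2})$,
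$$\langle v,\ell'-\ell^\circ\rangle=v_m-v(U)\le-\varepsilon\sigma+o_P(\sigma).$$
Comparison with (8) shows that the rule has $\hat\ell_m\ge2$ with probability tending to $1$. By (7), its cost is at least $(1-\varepsilon-o(1))\frac23\sigma$. Finally, (6) gives $\frac23\sigma\ge c_0\sqrt{(m-1)/(3\pi n)}$. □

## 4 A Lower Bound for Arbitrary Rules

We turn a nearly optimal profile into a prior and bound the Bayes risk by means of (2).

**Theorem 2.** $R_{m,n}\ge(\Psi(m)-o(1))\sqrt{m/n}$.

*Proof.* Write $m=2^\nu\mu_m$ with $\nu\in\mathbb N$ and $1\le\mu_m<2$. It suffices to consider subsequences along which $\mu_m$ converges to some $\mu$.

Fix a nearly optimal profile of size $\mu$ for which both inequalities in (4) are strict. Delete the levels with $a_jb_j=0$, which does not lower the value. Apply the doubling operation of Lemma 2 a total of $\nu$ times and round the entries down. For large $m$, we obtain an integer profile $(a_j,b_j)$ of size $m$ with
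$$V\ge(\Psi(m)-\varepsilon)\sqrt m .$$
It has a fixed number of nonzero levels $j=\log_2m+O(1)$. On each of them, $a_j/(a_j+b_j)$ converges to a limit in $(0,1)$.

*The prior.* Reserve a group $I_j$ of $a_j+b_j$ letters for each level. A positive fraction of the letters remains, and we call these fillers. The binary expansion of $1-K>0$ has $O(\log m)$ terms. By repeatedly splitting terms in half, we can give the fillers lengths $\ell_i^\circ$ with Kraft sum exactly $1-K$.

With $n'=(1+\varepsilon)n$, put
$$x_i=\lambda2^{-\ell_i^\circ-1}\ \text{ for fillers},\qquad x_i=t_j+\zeta_i\sqrt{t_j/n'}\ \text{ for }i\in I_j .$$
The $\zeta_i$ are independent two-valued variables, whose distribution on each level is defined as follows.

Let $\theta$ be the limit of $a_j/(a_j+b_j)$, and let $\tau$ minimize $\theta\rho(\tau)+(1-\theta)\rho(-\tau)$. Put
$$d_\pm=d(\pm\tau),\qquad u=\Phi(\tau-d_+),\qquad v=\Phi(-\tau-d_-).$$
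The first-order condition reads $\theta u=(1-\theta)v$. Let $Z$ equal $d_+$ with probability $\theta$ and $-d_-$ otherwise, and let $Y$ be $Z$ plus independent standard normal noise. Set $c=\mathbb E[Z\mid Y=\tau]$. For $i\in I_j$, the variable $\zeta_i$ is distributed as $\zeta=Z-c$.

The $\zeta_i$ are bounded. So for every realization the total weight is
$$|x|=\lambda\frac{K+B}2+\lambda\frac{1-K}2+O\bigl(\sqrt{m/n}\bigr)=1+o(1).$$

*Poisson sampling.* Draw a word from $x/|x|$ whose length is Poisson with mean $n'|x|$. Given $x$, the counts $k_i$ are independent Poisson variables with means $n'x_i$. Apply an arbitrary rule to the first $n$ letters, and output a fixed complete code if the word is too short. The latter event has probability $e^{-\Omega(n)}$. The resulting code $\hat\ell$ satisfies
$$\mathbb E\,r(x,\hat\ell)\le(1+o(1))\cdot(\text{cost of the rule})+o\bigl(\sqrt{m/n}\bigr).\tag{9}$$

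*The Bayes risk.* Extend $\ell^\circ$ to a complete code by giving length $j-1$ to the $a_j$ heaviest letters of $I_j$ and length $j$ to the others. In (2), the function $f_i$ of a filler is minimal at $\ell_i^\circ$. For $i\in I_j$ we eventually have $t_{j+1}<x_i<t_{j-1}$, and therefore
$$f_i(s)\ge f_i(j)-(x_i-t_j)\mathbf 1\{s<j\},$$
with equality for $s\in\{j-1,j\}$. Thus
$$r(x,\hat\ell)\ge\sum_j\sqrt{t_j/n'}\sum_{i\in I_j}\zeta_i\bigl(\mathbf 1\{\ell_i^\circ<j\}-\mathbf 1\{\hat\ell_i<j\}\bigr).\tag{10}$$

By the law of large numbers, the first indicator contributes $\theta(d_+-c)+o(1)$ per letter in expectation.

For the second indicator, note that the posterior of $\zeta_i$ depends only on $k_i$ and has a mean that increases with $k_i$. So $\mathbb E[\zeta_i\mathbf 1\{\hat\ell_i<j\}]$ is at most the value of the best threshold test on $k_i$. By uniform normal approximation, this value converges to that of the best threshold test on $Y$. By the choice of $c$, the best threshold on $Y$ is $\tau$, with value
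$$\mathbb E[\zeta\mathbf 1\{Y>\tau\}]=\theta(d_+-c)(1-u)-(1-\theta)(d_-+c)v .$$
Up to $o(1)$, the difference per letter is therefore at least
$$\theta(d_+-c)u+(1-\theta)(d_-+c)v=\theta d_+u+(1-\theta)d_-v=G(\theta,1-\theta).$$
Hence the inner sum in (10) has mean at least $G(a_j,b_j)-o(m)$. As $t_j=O(1/m)$, we get $\mathbb E\,r(x,\hat\ell)\ge(V-o(\sqrt m))/\sqrt{n'}$. The theorem follows from (9). □

## 5 An Asymptotically Minimax Rule

The proof of Theorem 1 suggests that tree shapes should be compared on fresh data. Given a ranking of the letters, call a code *monotone* if its lengths are nondecreasing along the ranking. The *two-stage rule* sets aside the last $n_2=\lceil n/\sqrt m\,\rceil$ letters of the word and proceeds as follows:

1. Rank the letters by decreasing frequency in the first $n-n_2$ positions, breaking ties by index.
2. Among the monotone codes that give the shortest encoding of the last $n_2$ positions, output one whose longest codeword is as short as possible.

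The second stage is a dynamic program with $O(m^2)$ states, which record the number of letters already placed and the number of free nodes at the current depth. Adding $1/m$ to the count of the last-ranked letter implements the tie-breaking.

**Theorem 3.** *The cost of the two-stage rule is at most $(\Psi(m)+o(1))\sqrt{m/n}$. Consequently,*
$$R_{m,n}=(\Psi(m)+o(1))\sqrt{m/n}.$$

We need one lemma for each stage. Put $h=\lceil\log_2m\rceil$.

**Lemma 3.** *Fix a ranking and let $n_2\ge h$. The output $\hat\ell$ of the second stage satisfies*
$$\mathbb E\,r(x,\hat\ell)\le\min_{\ell\text{ monotone}}r(x,\ell)+O\bigl(h^2/\sqrt{n_2}\bigr).$$

**Lemma 4.** *If the letters are ranked by their frequencies in a word of length $n$, then*
$$\mathbb E\min_{\ell\text{ monotone}}r(x,\ell)\le(\Psi(m)+o(1))\sqrt{m/n}.$$

*Proof of Theorem 3.* Apply Lemma 3 conditionally on the first part of the word. Its error term is $O(h^2m^{1/4}/\sqrt n)=o(\sqrt{m/n})$. Then apply Lemma 4 with $n-n_2=(1-o(1))n$ in place of $n$. Theorem 2 supplies the matching lower bound. □

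The two lemmas are proved in subsections 5.1 and 5.2.

### 5.1 Proof of Lemma 3

Let $\hat x$ be the empirical distribution of the $n_2$ letters. Put
$$T_j=x(\{i:\hat\ell_i\ge j\}),\qquad\hat T_j=\hat x(\{i:\hat\ell_i\ge j\}),\qquad E_j=\sum_{s>j}\hat T_s .$$

We first show that $\hat T_j$ decays geometrically. Let $j\ge0$, and suppose that some length exceeds $j$. The lengths not exceeding $j$ then have Kraft sum at most $1-2^{-j}$. Replacing all other lengths by $j+h$ therefore gives another monotone code. Optimality of $\hat\ell$ yields
$$E_j\le h\hat T_{j+1}=h(E_j-E_{j+1}),$$
which also holds if no length exceeds $j$. Hence $E_0\le h$ and $\hat T_{j+1}\le E_j\le he^{-j/h}$.

For $j>h\ln(hn_2)$ this forces $\hat T_{j+1}=0$, so the modified code is optimal too. By the tie-breaking,
$$\max_i\hat\ell_i\le h\ln(hn_2)+h+1 .$$

Let $\Delta$ be the maximum of $(x(S)-\hat x(S))_+/\sqrt{x(S)}$ over the final segments $S$ of the ranking with $x(S)>0$. The Chernoff bound gives $\mathbb P(\Delta>s)\le me^{-n_2s^2/2}$, and so $\mathbb E\Delta^2=O(h/n_2)$.

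From $T_j-\hat T_j\le\Delta\sqrt{T_j}$ we get $\sqrt{T_j}\le\hat T_j^{1/2}+\Delta$. Summing over $1\le j\le\max_i\hat\ell_i$, we obtain
$$\langle x-\hat x,\hat\ell\rangle=\sum_j(T_j-\hat T_j)\le\Delta\sqrt h\,(2h+1)+\Delta^2\bigl(h\ln(hn_2)+h+1\bigr).$$
The right side has mean $O(h^2/\sqrt{n_2})$. Finally, $\mathbb E\langle\hat x,\hat\ell\rangle\le\langle x,\ell\rangle$ for every fixed monotone code $\ell$. □

### 5.2 Proof of Lemma 4

Put $z=n/m$. Let $y_i=nx_i+1$ be the expected add-one counts, and let $\ell^*$ be a Huffman code for $y$. It is complete. Let $\ell^\circ$ be the monotone code obtained by permuting the lengths of $\ell^*$. Both codes have the same sum of lengths, so
$$r(x,\ell^\circ)=r(x,\ell^*)+\frac1n\langle y,\ell^\circ-\ell^*\rangle .\tag{11}$$

In a Huffman tree, each node weighs at least as much as every deeper node, since otherwise two subtrees could be exchanged with profit. In particular, each node weighs at most half as much as its grandparent.

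*Step 1: The first term of (11) is negligible.* We shorten long codewords in the manner of [10]. Let $N=\lceil\log_2z\rceil$, and take a Huffman tree for $x$. If it has a node at depth $2N$, this node weighs at most $2^{-N}$. Push its subtree down by one level. The new sibling position has room for $m$ leaves at depth $2N+1+h$, and we move all deeper letters there. If there is no node at depth $2N$, we leave the tree unchanged.

In both cases we get a code $\ell'$ with $r(x,\ell')\le1/z$ and lengths at most $2N+1+h$. Kraft's and Jensen's inequalities give $\sum_i\ell_i^*\ge m\log_2m$. From $\langle y,\ell^*\rangle\le\langle y,\ell'\rangle$ we conclude that
$$n\langle x,\ell^*-\ell'\rangle\le\sum_i(\ell_i'-\ell_i^*)\le m(2N+2).$$
Thus $r(x,\ell^*)\le(2N+3)/z=o(\sqrt{m/n})$.

*Step 2: Decomposition into pairs.* For $1\le j\le\max_i\ell_i^*$, let $w_j$ be the largest $y$-weight of a node at depth $j$ in a tree of $\ell^*$. These numbers are nonincreasing, and
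$$w_j\ge1,\qquad w_j\ge2w_{j+2}.\tag{12}$$

The sets $S_j=\{i:\ell_i^*<j\}$ and $S_j^\circ=\{i:\ell_i^\circ<j\}$ have equal size, and
$$\langle y,\ell^\circ-\ell^*\rangle=\sum_j\bigl(y(S_j)-y(S_j^\circ)\bigr).$$
On each level $j$, match the letters $i\in S_j\setminus S_j^\circ$ with the letters $i'\in S_j^\circ\setminus S_j$. The sum above is the total of the *losses* $y_i-y_{i'}$ of all pairs. Since $S_j^\circ$ is an initial segment of the ranking, there is a random number $s_j$ such that all pairs on level $j$ satisfy
$$y_i\ge w_j\ge y_{i'},\qquad k_i+1\le s_j\le k_{i'}+1 .\tag{13}$$

Put $e_i=k_i+1-y_i$ and $\xi_i=|e_i|/\sqrt{y_i}$. The fourth central moment of the binomial distribution gives $\mathbb E\xi_i^4\le3$.

By (13), a pair loses at most $|e_i|+|e_{i'}|$. Charge the loss to a member with the larger $|e|$. If letter $i$ is charged on level $j$, then the loss and $|y_i-w_j|$ are both at most $2|e_i|$. We count these levels with (12):

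- If $|e_i|\le y_i/4$, then $w_j\in[y_i/2,3y_i/2]$, which allows at most four levels.
- Otherwise $w_j\in[1,6|e_i|]$, which allows at most $2+2\log_2(6|e_i|)=O(\sqrt{|e_i|})=O(\xi_i)$ levels.

So the total charge to letter $i$ is at most $C\sqrt{y_i}\,(\xi_i+\xi_i^2)$, with an absolute constant $C$.

Call letter $i$ *regular* if $\varepsilon z\le y_i\le z/\varepsilon$ and $\xi_i\le1/\varepsilon$. The letters with $y_i<\varepsilon z$ have $\sum\sqrt{y_i}\le\sqrt{\varepsilon mn}$. At most $2\varepsilon m$ letters have $y_i>z/\varepsilon$, and they have $\sum\sqrt{y_i}\le2\sqrt{\varepsilon mn}$. Moreover,
$$\mathbb E\bigl[(\xi_i+\xi_i^2)\mathbf 1\{\xi_i>1/\varepsilon\}\bigr]=O(\varepsilon),\qquad\sum_i\sqrt{y_i}\le\sqrt{2mn}.$$
Hence the expected total charge to letters that are not regular is $O(\sqrt{\varepsilon mn})$, with an absolute constant.

*Step 3: Pairs charged to regular letters.* Put $\omega=2\varepsilon^{-3/2}\sqrt z$. Both members of such a pair have $|e|\le\omega/2$. By (13), their weights and $s_j$ lie within $\omega$ of $w_j$. For large $z$, the level therefore belongs to
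$$J=\{j:\varepsilon z/2\le w_j\le2z/\varepsilon\}.$$
By (12), $J$ is an interval whose length is bounded in terms of $\varepsilon$. For $j\in J$ define the nonrandom sets
$$\mathcal A_j=\{i\in S_j:y_i\le w_j+\omega\},\qquad\mathcal B_j=\{i\notin S_j:y_i\ge w_j-\omega\},$$
and let $a_j,b_j$ be their sizes.

Fix $j\in J$. By Lemma 1(c), choose $|\tau|\le M$ with
$$a_j\rho(\tau)+b_j\rho(-\tau)\le G(a_j,b_j)+\varepsilon m .$$
Cover $[w_j-\omega,w_j+\omega]$ by a bounded number of intervals $[s',s'']$ of length $\varepsilon\sqrt{w_j}$. If $s_j\in[s',s'']$, then by (13) the pairs under consideration lose at most
$$F=\sum_{i\in\mathcal A_j}\bigl(y_i-s'+\tau\sqrt{w_j}\bigr)_+\mathbf 1\{k_i+1\le s''\}+\sum_{i\in\mathcal B_j}\bigl(s''-y_i-\tau\sqrt{w_j}\bigr)_+\mathbf 1\{k_i+1\ge s'\}$$
on level $j$.

All counts in $F$ have variance $(1+o(1))w_j$, because their letters have $x_i=O(1/m)$. With the bounded quantity $\alpha=(y_i-s'')/\sqrt{w_j}$, a term of the first sum has mean
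$$\sqrt{w_j}\bigl((\alpha+\tau+\varepsilon)_+\Phi(-\alpha)+o(1)\bigr)\le\sqrt{w_j}\bigl(\rho(\tau)+\varepsilon+o(1)\bigr).$$
The terms of the second sum obey the same bound with $\rho(-\tau)$.

By (1), each of the two sums has standard deviation $O(\sqrt{mz})=o(m\sqrt z)$. So the expected maximum of $F$ over the boundedly many intervals is at most
$$\sqrt{w_j}\bigl(G(a_j,b_j)+2\varepsilon m+o(m)\bigr).$$
By (12), $\sum_{j\in J}\sqrt{w_j}$ is at most an absolute constant times $\sqrt{z/\varepsilon}$. Together with Step 2 this gives
$$\mathbb E\langle y,\ell^\circ-\ell^*\rangle\le\sum_{j\in J}\sqrt{w_j}\,G(a_j,b_j)+\bigl(C'\sqrt\varepsilon+o(1)\bigr)\sqrt{mn}\tag{14}$$
with an absolute constant $C'$.

*Step 4: The Huffman code yields a profile.* It remains to prove
$$\sum_{j\in J}\sqrt{w_j}\,G(a_j,b_j)\le(\Psi(m)+o(1))\sqrt{mn}.\tag{15}$$
Levels with $\min(a_j,b_j)<\sqrt m$ have $G(a_j,b_j)=o(m)$, and we delete them from $J$. We may assume that some level remains.

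For disjoint sets $D,U$ of letters, optimality of $\ell^*$ gives
$$\frac12\sum_{i\in D}2^{-\ell_i^*}\ge\sum_{i\in U}2^{-\ell_i^*}\quad\Longrightarrow\quad y(D)\ge y(U).\tag{16}$$
Indeed, the hypothesis allows us to lengthen the codewords in $D$ and shorten those in $U$ by one bit.

All letters of $\mathcal A_j\cup\mathcal B_j$ weigh $(1+o(1))w_j$, so any two of them outweigh any single one. Apply (16) with one letter of $\mathcal A_j$ as $D$ and two letters of $\mathcal B_j$ as $U$. It follows that every letter of $\mathcal A_j$ has length exactly $j-1$, and that at most one letter of $\mathcal B_j$ has length greater than $j$. Remove this letter if it exists. By monotonicity and homogeneity, $G(a_j,b_j)$ changes by a factor $1+o(1)$.

For $j,j'\in J$, apply (16) to disjoint sets of $2^{(j-j')_+}$ letters from $\mathcal A_j$ and $2^{(j'-j)_+}$ letters from $\mathcal B_{j'}$. Such sets exist because $|j-j'|$ is bounded. We obtain $2^jw_j\ge(1-o(1))2^{j'}w_{j'}$. By symmetry in $j$ and $j'$, there is a number $\lambda^*>0$ with
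$$w_j=(1+o(1))\,n\lambda^*2^{-j}\qquad(j\in J).$$
In particular, all the sets $\mathcal A_j,\mathcal B_j$ are eventually disjoint. So $(a_j,b_j)_{j\in J}$ is a profile of size $m$. Let $K$, $B$, $\lambda$ and $V$ be its parameters from section 2. Its letters have total weight $(1+o(1))n\lambda^*(K+B)/2$.

Let $D$ consist of all other letters, whose Kraft sum is $1-K$. Let $U$ be a maximal subset of $\bigcup_j\mathcal B_j$ with Kraft sum at most $(1-K)/2$. Either $U$ is the whole union, or one further letter, of weight $O(z)=o(n)$, would exceed this bound. Hence (16) gives
$$y(D)\ge(1-o(1))\,n\lambda^*\min\Bigl\{B,\frac{1-K}2\Bigr\}-o(n).$$
The total weight of all letters is $n+m=(1+o(1))n$. Therefore
$$\lambda^*\Bigl(\frac{K+B}2+\min\Bigl\{B,\frac{1-K}2\Bigr\}\Bigr)\le1+o(1).\tag{17}$$

If $B\ge(1-K)/2$, then (17) says that $\lambda^*\le(1+o(1))\lambda$. The left side of (15) is then at most $(1+o(1))\sqrt n\,V$, and (15) follows from (5).

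If $B<(1-K)/2$, then (17) gives $\sum_jw_j(a_j+2b_j)\le(1+o(1))n$. By Lemma 1(b) and Cauchy-Schwarz, the left side of (15) is at most $(0.98\kappa+o(1))\sqrt{mn}$. Since $0.98\kappa<c_0\kappa\le\Psi(m)$, inequality (15) holds in this case too.

Combining (11), Step 1, (14) and (15), and letting $\varepsilon\to0$, proves the lemma. □
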